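\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,framed,algorithm,algpseudocode}
\newcommand{\MC}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\flow}{flow}

\begin{document}
\title{Approximating Stationary Distributions in Time Almost Linear in the Smallest Core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stationary Distributions in Time Almost Linear in the Smallest Core}
\institute{}
\maketitle

\begin{abstract}
Partial exploration bounds the stationary distribution of a Markov chain while constructing only a part of it.
However, the sampling methods used for this purpose may need time exponential in the size of that part.
Consider a finite chain given by successor lists.
Let $k$ be the size of its smallest $\eps$-core: the least number of list entries one has to read so that, with probability at least $1-\eps$, a run needs no others.
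Every always-correct algorithm with precision $\eps$ reads at least $k$ entries.
We present an always-correct randomized algorithm which achieves precision $2\eps$, even in the $\ell_1$-norm, and reads $O(k)$ entries.
With unit-cost arithmetic and $\log(1/\eps)\le k^{o(1)}$, its expected running time is $k^{1+o(1)}$.
This bound does not depend on the number of states, the transition probabilities, or the mixing time.
\end{abstract}

\section{Introduction}

Finite \emph{Markov chains} are the basic model of probabilistic verification and performance evaluation.
Their \emph{stationary distribution} gives the expected fraction of time spent in each state in the long run, and so determines quantities such as availability or average load.
In applications, a chain is rarely given as a matrix.
It is described by a program that generates the successors of a state on request.

Computing the distribution then faces two obstacles.
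The chain may be too \emph{large} to construct, although a typical run only visits a small part of it.
It may also be \emph{stiff}: a run can circle through a few states for an exponentially long time before it moves on.
Meggendorfer \cite{Meg23} showed that on stiff chains the usual stopping rule of the power method returns wrong results.
He replaced it by correct lower and upper bounds, and combined these with \emph{partial exploration}, which constructs the chain on the fly along sampled paths.
This works very well on some models and poorly on others.
Its worst case is exponential, and finding better guidance for the exploration is left open there.

There is a natural limit to what any such method can achieve.
Following \cite{KM20}, an \emph{$\eps$-core} is a part of the chain that a run leaves with probability at most $\eps$.
An algorithm that guarantees precision $\eps$ has to read an $\eps$-core, since the unread part could lead anywhere.
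We thus ask: can the stationary distribution be bounded in roughly the time it takes to \emph{read} the smallest core?

The algorithm does not know this core, and finding it is NP-hard even for an explicitly given chain \cite{ACG22}.
Moreover, a core of size $k$ may only reveal itself one state at a time.
Solving a linear system after each step, to decide where to continue, takes quadratic time even with a nearly linear solver.
Finally, the cost of such solvers grows with the logarithm of the expected time to leave the explored part.
This logarithm can be linear in $k$, or larger if there are tiny probabilities.

\subsection{Contributions}

We answer the question positively, up to an arbitrarily small constant factor of slack in the precision.
We consider finite chains given by successor lists and count arithmetic operations at unit cost.
Let $k_\eps$ be the size of the smallest $\eps$-core, $\gamma\in(0,1]$, and $q=16k_\eps/\gamma$.
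We
\begin{itemize}
\item give a randomized algorithm whose bounds are always correct and have precision $(1+\gamma)\eps$, even in the $\ell_1$-norm, which reads at most $q$ transitions and runs in expected time
\begin{equation}\label{eq:time}
q\cdot 2^{O(\sqrt{\log q\,\log\log(q/\eps)})}\cdot\log^{O(1)}(q/\eps)
\end{equation}
without knowing $k_\eps$ (Theorem~\ref{thm:main}),
\item show that stiff regions can be contracted before the rest of the chain is known, with a negligible error whatever the rest turns out to be (Section~\ref{sec:blocks}),
\item show that a recursive exploration needs few large linear systems, even while the chain is being contracted (Section~\ref{sec:recursion}), and
\item prove that always-correct algorithms need $k_\eps$ queries for precision $\eps$ on \emph{every} chain, and that the factor $1/\gamma$ cannot be avoided in general (Theorem~\ref{thm:lower}).
\end{itemize}
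The bound \eqref{eq:time} is $q^{1+o(1)}$ if $\log(1/\eps)\le q^{o(1)}$.
It involves no parameter of the chain other than $k_\eps$.
Our results are theoretical; we neither analyse bit complexity nor report on an implementation.

\subsection{Related Work}

We take the problem, and the idea of combining lower bounds for individual bottom components, from \cite{Meg23}.
That work builds on partial exploration for reachability \cite{BCC14} and on cores \cite{KM20}.
These methods rely on value iteration, which may need exponentially many steps \cite{HM18}.
Local Monte Carlo estimates of stationary probabilities \cite{LOS13,BPP18} depend on the mixing properties of the chain and may err.

Directed Laplacian solvers \cite{CKK18,AJSS19} take time nearly linear in the size of the \emph{whole} chain and polylogarithmic in a condition number.
We use them as a black box on small, well-conditioned systems.
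State elimination \cite{GTH85,OC93} is insensitive to stiffness, but takes cubic time.
Entrywise accurate solutions in almost linear time were obtained in \cite{FGY25} for symmetric systems, again reading the whole input.

Closest in technique is the work of Li, Xu, Yang, and Zhou \cite{LXYZ26}.
Improving on the push method \cite{ACL06}, they compute personalized PageRank with residual threshold $\eps$ on undirected, unweighted graphs in time $\eps^{-1-o(1)}$, assuming idealized linear solves.
Our recursion follows their outline: retain some mass on each active node, recurse on smaller sets, and charge a linear solve to the nodes whose potential grows by a constant factor.
In their setting, potentials are polynomially bounded.
In a general chain they are not, and this is why we need contractions.
Our progress argument uses no symmetry and adapts the Martin capacity estimate of Benjamini, Pemantle, and Peres \cite{BPP95}.
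Retaining mass is the rule of the divisible sandpile \cite{LP09}.
Merging states that quickly reach each other is classical \cite{FW12}, and our way of doing so resembles algorithms for optimum branchings \cite{Tar77} and binomial queues \cite{Vui78}.

\section{Preliminaries}

Logarithms are binary.
\emph{Measures} are non-negative row vectors and \emph{functions} are column vectors.
We write $\norm{\sigma}$ for the total mass of $\sigma$ and $\ip{\sigma}{f}=\sum_v\sigma(v)f(v)$.
Inequalities, minima, and the positive part $(\cdot)_+$ are taken entrywise.
For a map $\varphi$, the measure $\varphi\sigma$ results from moving the mass of each $v$ to $\varphi(v)$.
We write $a\approx_\chi a'$ for $e^{-\chi}a'\le a\le e^{\chi}a'$.

\paragraph{Markov Chains}
A Markov chain $\MC=(S,\delta)$ has a finite set of states $S$ and transition probabilities $\delta(s,s')$.
We fix an initial state $\hat s$ and denote the run from it by $X_1,X_2,\dots$
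The stationary distribution is $\pi(s)=\lim_n\frac1n\sum_{i\le n}\Pr[X_i=s]$.
Each bottom strongly connected component (BSCC) $R$ has a unique invariant distribution $\pi_R$.
Writing $\Diamond R$ for the event that $R$ is reached, we have
\begin{equation}\label{eq:decomp}
\pi(s)=\Pr[\Diamond R]\cdot\pi_R(s)\qquad\text{for } s\in R,
\end{equation}
and $\pi$ vanishes outside the BSCCs.

\paragraph{Exploration and Cores}
Each state $s$ has a list of its \emph{transitions}, the pairs $(s',\delta(s,s'))$ with $\delta(s,s')>0$, in some fixed order.
An algorithm initially knows only $\hat s$.
A \emph{query} names a state seen so far and returns the next unread entry of its list.
Queries, comparisons, and arithmetic operations on real numbers take unit time, as in \cite{CKK18}.

Let $E$ consist of an initial segment of every list.
We call $E$ an \emph{$\eps$-core} if the run ever uses a transition outside $E$ with probability at most $\eps$.
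By $k_\eps$ we denote the least size of an $\eps$-core.
In \cite{KM20}, cores are sets of states; all transitions of such a set form a core in our sense.

\begin{framed}\noindent\textbf{Problem Statement}
Given query access to $\MC$ and a precision $\eps\in(0,1)$, output $l,u$ with $l(s)\le\pi(s)\le u(s)\le l(s)+\eps$ for all states $s$.
An algorithm is \emph{correct} if this holds in every terminating execution on every chain.
\end{framed}

We compute something stronger, namely the non-zero entries of a measure $l\le\pi$ for which $\gap(l):=1-\norm{l}$ is small.
Note that $\gap(l)$ is exactly the $\ell_1$-distance between $l$ and $\pi$.
In particular, $u=l+\gap(l)$ is an upper bound.

\paragraph{Binary Chains}
We replace each state $s$ with list $(s_1,p_1),\dots,(s_d,p_d)$ by states $(s,1),\dots,(s,d)$.
State $(s,i)$ moves to $(s_i,1)$ with probability $p_i/(1-p_1-\dots-p_{i-1})$ and to $(s,i+1)$ otherwise.
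Learning the transitions of $(s,i)$, called \emph{expanding} it, takes one query.
An $\eps$-core becomes a set of equally many states which the run leaves with probability at most $\eps$.
The BSCCs and their reachability probabilities correspond to each other.
The original $\pi_R$ is the normalized restriction of the new one to the \emph{original states} $(s,1)$.
Thus, in Sections~\ref{sec:blocks} and~\ref{sec:recursion}, every state has at most two transitions.

\paragraph{Green Functions}
Let $B$ be a non-negative matrix with row sums at most $1$ and spectral radius below $1$.
It describes a walk which \emph{dies} at $v$ with probability $1-\sum_{v'}B(v,v')$, the \emph{deficiency} of $v$.
Its \emph{Green function} $G=(I-B)^{-1}$ counts expected visits.
If $H(s,v)$ is the probability to ever visit $v$ from $s$, then $G(s,v)=H(s,v)G(v,v)$.
We use two known results.

\begin{lemma}[cf.\ \cite{OC93,FW12}]\label{lem:perturb}
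Let two such matrices differ in at most $r$ rows, with corresponding entries and deficiencies related by $\approx_\chi$.
Then their Green functions are related by $\approx_{2r\chi}$.
The same holds for the invariant distributions of two irreducible stochastic matrices.
\end{lemma}
\begin{proof}
By the all minors matrix tree theorem \cite{Cha82}, each of these numbers is a quotient of two sums over forests.
Each summand is a product of entries and deficiencies with at most one factor per row.\qed
\end{proof}

\begin{lemma}[{\cite[Thm.~2]{AJSS19}} with the solver of \cite{CKK18}]\label{lem:solver}
Let $B$ as above have $n$ rows and $r$ non-zero entries, and let the row sums of its Green function be at most $\kappa$.
Given $y$ and $\chi\in(0,\frac12)$, a randomized algorithm finds, with probability at least $\frac12$, a vector $x$ with $\norm{x(I-B)-y}_2\le\chi\norm{y}_2$ in time $(n+r)\log^{O(1)}(n\kappa/\chi)$.
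\end{lemma}

\section{Building Blocks}\label{sec:blocks}

Instead of sampling runs, we place one unit of mass on $\hat s$ and move it through the chain.
The mass that arrives in a BSCC $R$ bounds $\Pr[\Diamond R]$ from below.
In this section, we describe the graph in which the mass moves, and a single move.

Fix $\eps$, $\gamma$, and a guess $k\ge1$ for $k_\eps$.
We use a \emph{toll} $\tau$, a budget $K$ of expansions, and bounds $\Delta$ on degrees and $N$ on the number of nodes:
\[
\tau=\frac{\gamma\eps}{2k},\qquad K=\lfloor4k/\gamma\rfloor,\qquad \Delta=\lfloor\log 2K\rfloor+1,\qquad N=4K\Delta^2 .
\]
Let $Z$ be the least power of two that is at least $N$, $4/(\gamma\eps)$, and a sufficiently large absolute constant.
Let $\lambda=\log Z$.
The remaining parameters are
\[
T=Z^2,\qquad \zeta=Z^{-6},\qquad \eta=Z^{-8},\qquad \alpha=Z^{-15},\qquad \xi=15N^2\eta\le15Z^{-6}.
\]
Here, $T$ will bound the number of moves, and $\zeta$ and $\xi$ the errors of one move.

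\subsection{The Working Graph}

The \emph{working graph} $W$ is a chain that initially equals $\MC$ and is simplified over time.
It includes the unexpanded states, although the algorithm does not know their transitions.
Each edge $e$ has a probability $p(e)>0$; loops and parallel edges are allowed.

Merging states creates large out-degrees, so we store outgoing edges in trees.
Every node is a \emph{root} or a \emph{branch node}.
An edge into a root is a \emph{link} and has \emph{rank} $0$.
A branch node has two outgoing edges of the same rank $i$ and exactly one incoming edge, a \emph{tree edge} of rank $i+1$.
Thus, branch nodes form perfect binary trees that hang below roots.
Initially, all states are roots and all transitions are links.
Roots created later have outgoing edges of distinct ranks.
A root without outgoing edges is a \emph{sink}.

A node is \emph{open} if it is an expanded state or was created by the algorithm.
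We expand at most $K$ states and never create links, so at most $2K$ links leave open nodes.
Hence, out-degrees are at most $\Delta$, and a path visits at most $\Delta$ nodes between two links.

Let $P$ be the transition matrix of $W$, with zero rows for sinks.
A function $f\ge0$ is \emph{superharmonic} if $f\ge Pf$.
Multiplying the probability $p(e)$ of every link by $1-\beta$ yields probabilities $p_\beta(e)$ and a matrix $P_\beta$.
For a set $A$ of nodes, $G_A$ is the Green function of $P_\alpha$ restricted to $A$, extended by zero.
Its row sums are at most $\Delta/\alpha$, however stiff the chain is.

Mass can only move on from open nodes other than sinks.
The procedure $\textsc{Deliver}(\sigma)$ removes all other mass from $\sigma$ and returns the rest:
\begin{itemize}
\item Mass on a sink $z$ is \emph{absorbed}, i.e.\ added to a counter $a(z)$.
\item Mass on an unexpanded state $v$ fills a buffer $t(v)$ of capacity $\tau$.
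Once the buffer is full, we expand $v$, and any surplus remains in $\sigma$.
Buffers are never emptied.
\end{itemize}
So, every expansion costs a toll of $\tau$.
As we shall see, this alone keeps the exploration close to the size of the smallest core.

\subsection{Pushing and Contracting}

A \emph{push} moves a measure $\sigma$ through a set $A$ by solving one linear system.
Mass moves until it leaves $A$, but is stopped with probability $\alpha$ after each link.
If a link is used very often, its endpoints almost surely reach each other, and we merge them.
Algorithm~\ref{alg:push} gives the details.
We write $\varphi$ for the map which sends each destroyed node to its new root and fixes all \emph{survivors}.
We set $r(v)=1$ for survivors.

\begin{algorithm}[t]
\caption{$\textsc{Push}(\sigma,A)$}\label{alg:push}
\begin{algorithmic}[1]
\Require Set $A$ of open nodes without sinks, measure $\sigma\ne0$ supported on $A$
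\State Find $x$ supported on $A$ such that $\tilde\sigma:=(x-xP_\alpha)|_A$ satisfies $\sigma\le\tilde\sigma\le\sigma+\zeta\norm{\sigma}/|A|$\label{ln:solve}
\State $\sigma'\gets\tilde\sigma+xP-x$, and $\flow(e)\gets x(v)p(e)$ for each edge $e$ out of a node $v\in A$
\State Mark each link with $\flow(e)\ge\norm{\tilde\sigma}/\eta$ and all tree edges between it and the root above
\For{each weakly connected component $C$ formed by the marked edges}
\State \emph{Retain} all unmarked edges out of nodes of $C$, and let $w_C$ be their total flow
\State Record $r(v)\gets x(v)/w_C$ for $v\in C$, or $r(v)\gets x(v)$ if $w_C=0$
\While{two of these edges have the same rank}
\State Hang both below a new branch node
\State Replace them by an edge into that node, whose flow is the sum of theirs
\EndWhile
\State Attach the remaining edges to a new root $c$
\State At all new nodes, choose probabilities proportional to the flows
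\State Destroy $C$ and its marked edges, and redirect all links into $C$ to $c$
\EndFor
\State Move the mass held by all active calls along $\varphi$, absorbing it on new sinks
\State \Return $\textsc{Deliver}(\varphi\sigma')$
\end{algorithmic}
\end{algorithm}

Line~\ref{ln:solve} solves the system exactly for a slightly larger input $\tilde\sigma$.
We say that the mass $\tilde\sigma-\sigma$ is \emph{injected}.
Observe that the structure of $W$ is preserved: whenever a branch node is destroyed, so are all nodes above it in its tree and their root.

\begin{lemma}\label{lem:push}
Pushes have the following properties.
\begin{enumerate}
\item[(i)] We have $x=\tilde\sigma G_A\ge0$, $\sigma'\ge0$, and $\norm{\sigma'}=\norm{\tilde\sigma}\le(1+\zeta)\norm{\sigma}$.
\item[(ii)] At most $N$ nodes are ever open.
\item[(iii)] The nodes of a component $C$ lie in $A$, have $x>0$, and reach each other in $W$.
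If a measure $y$ satisfies $y(v)\ge\sum_{u\in A}y(u)P_\alpha(u,v)$ for all $v\in A$, then $y(u)/x(u)\approx_{5N\eta}y(v)/x(v)$ for all $u,v\in C$.
\item[(iv)] With $O(\lambda)$ active calls, a push takes amortized expected time $|A|\lambda^{O(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first claim is the definition of $\tilde\sigma$.
We have $\sigma'=xP-xP_\alpha$ on $A$ and $\sigma'=xP$ elsewhere.
The rows of $P$ in $A$ sum to $1$, so $\norm{\sigma'}=\norm{\tilde\sigma}$.

(ii) Marked links are destroyed, so at most $2K$ are ever marked.
A component with $h$ marked links has at most $(\Delta+1)h$ nodes.
It thus yields at most $\Delta(\Delta+1)h$ retained edges and at most that many new nodes.
Finally, $K+2K\Delta(\Delta+1)\le N$.

(iii) For a branch node $v\in A$, the flow on its incoming edge is $x(v)-\tilde\sigma(v)$.
Going up from a marked link, all marked edges thus have flow at least $(1/\eta-1)\norm{\tilde\sigma}$.
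Hence, a marked edge $e$ from $u$ to $v$ has $u\in A$ and $x(u)p_\alpha(e)\ge\norm{\tilde\sigma}/(2\eta)$.

Consider the walk with Green function $G_A$.
Started at $u$, it dies before returning with probability $d=1/G_A(u,u)$.
As $x(u)\le\norm{\tilde\sigma}G_A(u,u)$, we get $d\le2\eta p_\alpha(e)$.
Since $d\ge p_\alpha(e)(1-H(v,u))$, this gives $H(v,u)\ge1-2\eta$, and in particular $v\in A$.
Each excursion from $u$ starts with $e$ with probability $p_\alpha(e)$ and dies with probability $d$.
So the walk dies before taking $e$ with probability at most $d/p_\alpha(e)$, and also $H(u,v)\ge1-2\eta$.

The assumption on $y$ means $y|_A=\nu G_A$ for some measure $\nu$.
Thus, $\bar y(v):=y(v)/G_A(v,v)=\sum_s\nu(s)H(s,v)$ satisfies $\bar y(v)\ge\bar y(u)H(u,v)$ and $\bar y(u)\ge\bar y(v)H(v,u)$.
The same holds for $x$.
So $y/x$ drops by a factor of at most $(1-2\eta)^{-2}\le e^{5\eta}$ along a marked edge, in either direction.
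The claim follows as $|C|\le N$.

(iv) Apply Lemma~\ref{lem:solver} with right-hand side $\sigma+\zeta\norm{\sigma}/(2|A|)$ on $A$ and $\chi=\zeta/(4|A|)$.
Check the condition in Line~\ref{ln:solve} and repeat on failure.
All other steps touch $O(|A|\Delta)$ nodes and edges.
We store measures in search trees and redirect links through a union--find structure.\qed
\end{proof}

The weights $x$ only reflect the part of the chain explored so far.
By (iii), however, any later flow through $C$ has almost the same proportions.
This makes the contraction safe, no matter how often the run returns to $C$ in the future.

\begin{lemma}\label{lem:transfer}
Let a push on $A$ turn $W$ into $W'$, with transition matrix $P'$.
\begin{enumerate}
\item[(a)] For every superharmonic $f$ on $W$ there is a superharmonic $f'$ on $W'$ with $f'\circ\varphi\approx_\xi f$.
\item[(b)] Let $U'$ be a set of nodes of $W'$ that contains $\varphi(A)$ and all new nodes.
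Let $f',g\ge0$ satisfy $f'\ge g+P'_\alpha f'$ on $U'$, and read $g$ as $0$ on destroyed nodes.
Then there is a function $f\approx_\xi f'\circ\varphi$ on $W$ with $f\ge g+P_\alpha f$ on $\varphi^{-1}(U')$.
\item[(c)] A node $u$ reaches $v$ in $W$ if and only if $\varphi(u)$ reaches $\varphi(v)$ in $W'$.
If $R$ is a BSCC of $W$, the nodes reachable from $\varphi(R)$ form a BSCC $R'$ of $W'$.
For some constant $c_R>0$, we have $\pi_R(v)\approx_\xi c_R\,r(v)\,\pi_{R'}(\varphi(v))$ for all $v\in R$.
Here, a sink $z$ counts as a BSCC with $\pi_{\{z\}}(z)=1$.
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{app:transfer}.
By (c), the states that are eventually mapped to a sink $z$ form a BSCC $R_z$ of $\MC$.
The recorded factors $r$ determine its invariant distribution.
So, contraction also detects and solves BSCCs, and no separate procedure is needed for them.

\section{Recursive Computation with Partial Exploration}\label{sec:recursion}

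A push is only worth its cost if it makes progress on many nodes at once.
We show that this is the case if the pushed mass is spread over many nodes.
Spreading the mass is, in turn, a smaller instance of the same problem.

\subsection{Spreading Mass}

Let $b=2^{4+\lceil\sqrt{\log N\log\lambda}\,\rceil}$, and let $J$ be the least integer with $b^J\ge4N$.
Each creation or destruction of a node is a \emph{change}.
A call of Algorithm~\ref{alg:spread} on level $j\le J$ receives mass $m$ and leaves up to $\theta=m/b^j$ on every node.
We call this part the \emph{floor} and the rest the \emph{excess}.
The call ends when the excess is at most $m/4$, or when $b^j$ changes have occurred since it began.
In particular, a call on level $0$ returns immediately.

\begin{algorithm}[t]
\caption{$\textsc{Spread}(j,\sigma)$}\label{alg:spread}
\begin{algorithmic}[1]
\State $\rho\gets\sigma$, $m\gets\norm{\sigma}$, $\theta\gets m/b^j$
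\While{$\norm{(\rho-\theta)_+}>m/4$ and fewer than $b^j$ changes occurred during this call}
\State $\sigma\gets(\rho-\theta)_+$, $\rho\gets\min(\rho,\theta)$
\State $\sigma\gets\textsc{Spread}(j-1,\sigma)$, $\rho\gets\rho+\sigma$\Comment{Spread the excess}
\State \textbf{if} at least $b^j$ changes occurred during this call \textbf{then break}\label{ln:break}
\State $A\gets\{v\mid\rho(v)\ge\theta\}\cup\{\text{existing non-sink nodes created during this call}\}$\label{ln:A}
\State $\sigma\gets(\rho-\theta)_+$, $\rho\gets\min(\rho,\theta)$
\State \textbf{if} $\sigma\ne0$ \textbf{then} $\sigma\gets\textsc{Push}(\sigma,A)$, $\rho\gets\rho+\sigma$\label{ln:push}\Comment{Push the excess}
\EndWhile
\State \Return $\rho$
\end{algorithmic}
\end{algorithm}

In this subsection, we only consider the execution up to and including its $T$-th push.
We show later that there are no more.
Fix a call on level $j\ge1$ and let $L=b^j$.
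We call an iteration of its loop a \emph{round}, and the pushes in its Line~\ref{ln:push} its \emph{own} pushes.
By Lemma~\ref{lem:push}(i), the call and its descendants together hold mass at most $(1+\zeta)^Tm\le2m$, and inject at most $m$.
Therefore, $|A|\le3L$.
We also note the following.
\begin{quote}
$(\ast)$ In Line~\ref{ln:A}, the set $A$ contains every still existing node that belonged to the set of an earlier push of this call or its descendants.
\end{quote}
This is clear for nodes created during the call.
Any other such node once held at least the floor value of the call that made the push.
Unless destroyed, it keeps this mass until that call returns it.
The floor value of a subcall exceeds $(m/4)/b^{j-1}\ge\theta$, so $(\ast)$ follows by induction on the level.

Let $F$ be the sum of the vectors $x$ of the call's own pushes so far.
The next lemma says that the mass has not collected more reward in the past than it could from the best starting node in the current graph.

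\begin{lemma}\label{lem:history}
In Line~\ref{ln:A}, every function $g\ge0$ supported on $A$ satisfies $\ip{F}{g}\le4m\cdot\max_v(G_Ag)(v)$.
\end{lemma}
Without contractions and damping, this would follow from a telescoping sum.
The proof in Appendix~\ref{app:history} carries $G_Ag$ backwards through all contractions by Lemma~\ref{lem:transfer}(b).
We now turn to the central estimate.

\begin{lemma}\label{lem:rounds}
Every call of \textup{\textsc{Spread}} performs $O(b\lambda)$ rounds.
\end{lemma}
\begin{proof}
All rounds but the last complete Line~\ref{ln:push}, and we only count those that do.
When such a round passes Line~\ref{ln:break}, fewer than $L$ changes have occurred.
Let $L'=L/b$, and let $\mu\in(m/4,2m]$ be the excess at the start of the round.
Let $\sigma$ be the excess in Line~\ref{ln:A} and $\nu=\min(\sigma,\mu/L')$.
We distinguish three cases.

\emph{Case 1: The subcall makes at least $L'$ changes.}
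This happens fewer than $b$ times.

\emph{Case 2: It makes fewer changes, and $\norm{\nu}<\mu/4$.}
Then the subcall returned at most $\mu/4$ mass above its floor value $\mu/L'$.
Its contractions moved at most $\theta L'=m/b\le\mu/4$ of our floor.
The rest of our floor stayed in place and is at most $\theta$ on each node.
So $\norm{\sigma-\nu}\le\mu/2$ and $\norm{\sigma}\le\frac34\mu$.
Thus, the excess has dropped by more than $m/16$.

The excess starts at no more than $m$.
It only grows through injected mass, at most $m$, and through floor moved away from destroyed nodes, at most $\theta L=m$ before the last counted push.
Hence, this case occurs at most $48$ times.

\emph{Case 3: It makes fewer changes, and $\norm{\nu}\ge\mu/4$.}
Then $\norm{\nu}\ge m/16$ and $\nu\le2m/L'$.
The vector $x$ of the push satisfies $x\ge\nu G_A\ge\nu$.
With $F$ taken before this push, let
\[
D=\{v\in A\mid x(v)<2^{-9}F(v)\}.
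\]
We claim that $\nu(D)\le m/32$.
Set $g=\nu/F$ on $D$ and $g=0$ elsewhere.
Then
\[
\ip{\nu}{G_Ag}\le\ip{x}{g}\le2^{-9}\nu(D).
\]
By Markov's inequality, $D'=\{v\in D\mid(G_Ag)(v)\le2^{-8}\}$ has $\nu(D')\ge\nu(D)/2$.
Let $g'$ be the restriction of $g$ to $D'$.
We have $G_Ag'\le2^{-8}$ on $D'$.
This then holds everywhere, since a walk collects no reward $g'$ before it enters $D'$.
Lemma~\ref{lem:history} yields $\nu(D')=\ip{F}{g'}\le m/64$, which proves the claim.

The nodes with $\nu(v)<2^{-8}\theta$ carry at most $3L\cdot2^{-8}\theta<m/64$ of $\nu$.
So the nodes outside $D$ with $\nu(v)\ge2^{-8}\theta$ carry at least $m/16-m/32-m/64=m/64$.
As $\nu\le2m/L'$, there are at least $L'/128$ of them.
For each, $x(v)\ge2^{-9}\max(\theta,F(v))$, so the push multiplies $\theta+F(v)$ by at least $1+2^{-10}$.

This quantity lies between $\theta$ and $\theta+2mT\Delta/\alpha=\theta Z^{O(1)}$.
So it grows in this way $O(\lambda)$ times per node.
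By $(\ast)$, every node that ever lies in $A$ belongs to the last such set or is destroyed earlier, so there are at most $4L$ of them.
Hence, this case occurs $O(L\lambda/L')=O(b\lambda)$ times.\qed
\end{proof}

\subsection{The Complete Algorithm}

Algorithm~\ref{alg:main} calls \textsc{Spread} on level $J$ until almost all mass is absorbed or paid as toll.
It then combines the results according to \eqref{eq:decomp}.
The guess $k$ is found by doubling.
For $s\in R_z$, let $r^*(s)$ be the product of the recorded factors along the sequence of roots that leads from $s$ to $z$.

\begin{algorithm}[t]
\caption{Stationary Distribution by Partial Exploration}\label{alg:main}
\begin{algorithmic}[1]
\Require Query access to $\MC$, initial state $\hat s$, $\eps\in(0,1)$, $\gamma\in(0,1]$
\For{$k=1,2,4,\dots$}\Comment{Abandon $k$ as soon as more than $K$ buffers are full}
\State Set the parameters and reset $W$, $a$, $t$, and $l$
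\State $\rho\gets\textsc{Deliver}(\text{unit mass on }\hat s)$
\State \textbf{while} $\norm{\rho}>1/Z$ \textbf{do} $\rho\gets\textsc{Spread}(J,\rho)$
\For{each sink $z$}
\State $\tilde\pi_z\gets$ the distribution proportional to $r^*$ on the original states of $R_z$
\State $l\gets l+(1-Z^{-3})\,(a(z)-Z^{-3})_+\,\tilde\pi_z$
\EndFor
\State \textbf{if} $\gap(l)\le(1+\gamma)\eps$ \textbf{then return} $l$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cost}
For every guess $k$, the algorithm performs fewer than $T$ pushes and takes expected time $N\,2^{O(\sqrt{\log N\log\lambda})}\lambda^{O(1)}$.
\end{lemma}
\begin{proof}
Consider the execution before a possible $(T+1)$-th push.
By Lemma~\ref{lem:push}(ii), at most $2N<b^J$ changes occur.
So a call on level $J$ with mass $m$ returns an excess of at most $m/4$ and a floor of at most $N\theta\le m/4$.
Hence, there are at most $\lambda$ such calls.

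By Lemma~\ref{lem:rounds}, at most $\lambda(cb\lambda)^{J-j+1}$ rounds are started on level $j$, for an absolute constant $c$.
We have $b^J<4Nb$ and $J\le1+\log(4N)/\log b$.
Weighting each round on level $j$ by $b^j$ thus gives a total of at most
\begin{equation}\label{eq:work}
J\lambda\,b^{J+1}(c\lambda)^J\le N\,2^{O(\sqrt{\log N\log\lambda})}\lambda^{O(1)}.
\end{equation}
As $N\le Z$ and $Z$ is large, this is less than $Z^2=T$.
Each round has at most one own push, so we have considered the whole execution.

By Lemma~\ref{lem:push}(iv), the push of a round on level $j$ takes time $b^j\lambda^{O(1)}$.
Each call maintains the set $\{v\mid\rho(v)\ge\theta\}$ along with $\rho$, so the excess is extracted within the same bound.
A subcall receives at most $2b^j$ non-zero entries.
Any other entry that it returns was written by a push, and is passed upwards at most $J$ times.
The products $r^*$ take $O(N)$ operations when computed backwards from the sinks.
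So the total time is \eqref{eq:work} times $\lambda^{O(1)}$.\qed
\end{proof}

Correctness and the bound on exploration both follow from one invariant.

\begin{lemma}\label{lem:sound}
Let $f:S\to[0,1]$ be superharmonic for $\MC$.
After every push,
\[
\sum_{v\in S}t(v)f(v)+\sum_{z}a(z)\min_{s\in R_z}f(s)\le f(\hat s)+Z^{-3}.
\]
\end{lemma}
\begin{proof}
Let $f_0=f$, and obtain $f_i$ on the graph after push $i$ from Lemma~\ref{lem:transfer}(a).
Then $f_i\le e^{T\xi}\le2$.
Let $\rho_i$ be the sum of all mass after push $i$.
It includes absorbed mass and buffers, which we think of as moving along $\varphi$.
Then $\rho_i=\varphi(\rho_{i-1}-\sigma+\sigma')$, and
\[
\ip{\sigma'}{f_{i-1}}=\ip{\tilde\sigma}{f_{i-1}}-\ip{x}{f_{i-1}-Pf_{i-1}}\le\ip{\tilde\sigma}{f_{i-1}}.
\]
The total injected mass is at most $2\zeta T=2Z^{-4}$.
Hence, $\ip{\rho_i}{f_i}\le e^{T\xi}(f(\hat s)+4Z^{-4})$.
On the current image of a state $s$, we have $f_i\ge e^{-T\xi}f(s)$.
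So the left-hand side of the claim is at most $e^{2T\xi}(f(\hat s)+4Z^{-4})$, and $T\xi\le15Z^{-4}$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\MC$ be a finite Markov chain given by successor lists, $\eps\in(0,1)$, $\gamma\in(0,1]$, and $q=16k_\eps/\gamma$.
Whenever Algorithm~\ref{alg:main} terminates, it returns a measure $l\le\pi$ with $\gap(l)\le(1+\gamma)\eps$.
It makes at most $q$ queries.
With unit-cost arithmetic, its expected running time is
\[
q\cdot2^{O(\sqrt{\log q\,\log\log(q/\eps)})}\cdot\log^{O(1)}(q/\eps).
\]
\end{theorem}
\begin{proof}
\emph{Correctness.}
Fix any guess $k$ and a sink $z$.
The probability to reach $R_z$ is a superharmonic function of the starting state.
So Lemma~\ref{lem:sound} gives $a(z)-Z^{-3}\le\Pr[\Diamond R_z]$.
We apply Lemma~\ref{lem:transfer}(c) to each of the at most $T$ pushes.
It shows that $r^*$ is proportional to the invariant distribution on $R_z$ up to $\approx_{T\xi}$.
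After normalization, $\tilde\pi_z$ is related to the invariant distribution of the original BSCC by $\approx_{2T\xi}$.
As $(1-Z^{-3})e^{2T\xi}\le1$, we get $l\le\pi$ from \eqref{eq:decomp}.

\emph{Success for $k\ge k_\eps$.}
Let $Y$ be the set of states that corresponds to a smallest $\eps$-core.
Let $f(s)$ be the probability to visit a state outside $Y$ when starting in $s$.
This function is superharmonic, equals $1$ outside $Y$, and has $f(\hat s)\le\eps$.
By Lemma~\ref{lem:sound}, the buffers outside $Y$ hold at most $\eps+Z^{-3}$.
Those inside $Y$ hold at most $k\tau=\gamma\eps/2$.
Together,
\[
\sum\nolimits_v t(v)\le\eps+\gamma\eps/2+Z^{-3}\le2\eps .
\]
So at most $2\eps/\tau=4k/\gamma$ buffers are ever full, and the guess is not abandoned.
No mass is lost, so in the end $\sum_za(z)\ge1-\sum_vt(v)-1/Z$.
There are at most $N\le Z$ sinks, and $\sum_za(z)\le2$.
Thus, $\norm{l}\ge\sum_za(z)-Z^{-2}-2Z^{-3}$ and
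\[
\gap(l)\le\eps+\gamma\eps/2+2/Z\le(1+\gamma)\eps .
\]

\emph{Cost.}
The last guess is below $2k_\eps$, so all guesses sum to less than $4k_\eps$.
Each makes at most $4k/\gamma$ queries.
The time bound follows by summing Lemma~\ref{lem:cost} over the guesses, where $N=O(K\log^2K)$, $K\le q$, and $\lambda=O(\log(q/\eps))$.\qed
\end{proof}

Since the error is bounded in the $\ell_1$-norm, other standard queries follow.

\begin{corollary}
Within the bounds of Theorem~\ref{thm:main}, one can compute a correct interval of width $(1+\gamma)\eps$ for the expected mean payoff of a reward $g:S\to[0,1]$ that can be evaluated in unit time.
The same holds for the probability to reach a set with a unit-time membership test, where $k_\eps$ refers to the chain in which this set is absorbing.
\end{corollary}
\begin{proof}
The mean payoff $\ip{\pi}{g}$ lies between $\ip{l}{g}$ and $\ip{l}{g}+\gap(l)$.
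For reachability, let $g$ be the indicator function of the target set.\qed
\end{proof}

\section{Optimality}

We now show that $k_\eps$ is the right measure of difficulty for each individual chain.
We also show that the slack in the precision has to be paid for.
Both statements concern correct algorithms; they do not apply to statistical methods that may err.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] On every chain, every terminating execution of a correct algorithm with precision $\eps$ reads an $\eps$-core, and hence makes at least $k_\eps$ queries.
\item[(ii)] Let $\eps\in(0,\frac12)$, $\gamma\in(0,1)$, and let $k\ge1/\gamma$ be an integer.
Every correct algorithm with precision $(1+\gamma)\eps$ makes $\Omega(k/\gamma)$ queries in expectation on some chain with $k_\eps=O(k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $p$ be the probability that the run uses a transition which the execution has not read.
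Keep the states and transitions seen, and add two new absorbing states $z$ and $z'$.
Complete this to one chain by sending all missing probability to $z$, and to another by sending it to $z'$.
The same execution is possible on both.
The first has $\pi(z)=p$ and the second has $\pi(z)=0$.
So $p\le u(z)-l(z)\le\eps$.

(ii) Let $w=\lceil1/\gamma\rceil\ge2$ and $\eps'=\eps w/(w-1)$, so that $(1+\gamma)\eps<\eps'<1$.
The initial state moves to an absorbing state with probability $1-\eps'$.
With probability $\eps'/w$ each, it enters one of $w$ disjoint paths whose last states are absorbing.
One path, chosen uniformly at random, has $k$ states, and the others have $wk$.
Omitting the long paths gives an $\eps$-core with $k+w+2=O(k)$ transitions.

By (i), the algorithm has to read some path to its end.
A long path costs $wk$ queries.
The short one is only recognized by the $k$-th query on it.
With probability at least $\frac12$, it is not among the first $\lfloor w/2\rfloor$ paths that receive $k$ queries.
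So the expected number of queries is $\Omega(wk)$.\qed
\end{proof}

\section{Conclusion}

We showed that neither the size nor the stiffness of a Markov chain limits how fast its stationary distribution can be bounded.
With unit-cost arithmetic and a constant factor of slack in the precision, the time is almost linear in the number of transitions that any correct algorithm has to read, unless the precision is extremely small.
Tolls keep the exploration small, recursion keeps most linear systems small, and contraction removes stiff regions as soon as they slow the mass down.

Several questions remain open.
Each level of the recursion loses a logarithmic factor, and we do not know whether the total overhead can be made polylogarithmic.
A practical implementation needs an analysis in floating-point arithmetic and much less conservative thresholds.
Finally, algorithms that may err can read far less than a core.
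For them, a natural goal is time almost linear in the number of distinct states on a single run.

\begin{thebibliography}{99}
\bibitem{ACG22} Ahmadi, A., Chatterjee, K., Goharshady, A.K., Meggendorfer, T., Safavi, R., \v{Z}ikeli\'c, D.: Algorithms and hardness results for computing cores of Markov chains. In: FSTTCS (2022)
\bibitem{AJSS19} Ahmadinejad, A., Jambulapati, A., Saberi, A., Sidford, A.: Perron--Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications. In: SODA (2019), arXiv:1810.02348
\bibitem{ACL06} Andersen, R., Chung, F., Lang, K.: Local graph partitioning using PageRank vectors. In: FOCS (2006)
\bibitem{BPP95} Benjamini, I., Pemantle, R., Peres, Y.: Martin capacity for Markov chains. Ann. Probab. 23(3) (1995)
\bibitem{BCC14} Br\'azdil, T., Chatterjee, K., Chmel\'ik, M., Forejt, V., K\v{r}et\'insk\'y, J., Kwiatkowska, M., Parker, D., Ujma, M.: Verification of Markov decision processes using learning algorithms. In: ATVA (2014)
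\bibitem{BPP18} Bressan, M., Peserico, E., Pretto, L.: On approximating the stationary distribution of time-reversible Markov chains. arXiv:1801.00196 (2018)
\bibitem{Cha82} Chaiken, S.: A combinatorial proof of the all minors matrix tree theorem. SIAM J. Algebraic Discrete Methods 3(3) (1982)
\bibitem{CKK18} Cohen, M.B., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A.B., Sidford, A.: Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In: FOCS (2018), arXiv:1811.10722
\bibitem{FGY25} Farfan, A., Ghadiri, M., Yang, J.: Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv:2511.16570 (2025)
\bibitem{FW12} Freidlin, M.I., Wentzell, A.D.: Random Perturbations of Dynamical Systems, 3rd edn., Chap.~6. Springer (2012)
\bibitem{GTH85} Grassmann, W.K., Taksar, M.I., Heyman, D.P.: Regenerative analysis and steady state distributions for Markov chains. Oper. Res. 33(5) (1985)
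\bibitem{HM18} Haddad, S., Monmege, B.: Interval iteration algorithm for MDPs and IMDPs. Theor. Comput. Sci. 735 (2018)
\bibitem{KM20} K\v{r}et\'insk\'y, J., Meggendorfer, T.: Of cores: A partial-exploration framework for Markov decision processes. Log. Methods Comput. Sci. 16(4) (2020)
\bibitem{LOS13} Lee, C.E., Ozdaglar, A., Shah, D.: Approximating the stationary probability of a single state in a Markov chain. arXiv:1312.1986 (2013)
\bibitem{LP09} Levine, L., Peres, Y.: Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. Potential Anal. 30(1) (2009)
\bibitem{LXYZ26} Li, R.H., Xu, Q., Yang, Y., Zhou, J.: Nearly optimal personalized PageRank computation. arXiv:2610.06959 (2026)
\bibitem{Meg23} Meggendorfer, T.: Correct approximation of stationary distributions. In: TACAS (2023), arXiv:2301.08137
\bibitem{OC93} O'Cinneide, C.A.: Entrywise perturbation theory and error analysis for Markov chains. Numer. Math. 65 (1993)
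\bibitem{Tar77} Tarjan, R.E.: Finding optimum branchings. Networks 7(1) (1977)
\bibitem{Vui78} Vuillemin, J.: A data structure for manipulating priority queues. Commun. ACM 21(4) (1978)
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

\begin{proof}
We first compare $W$ to the chain in which each component is lumped into a single node, and then derive the three claims.

\emph{Lumping.}
Let $B$ be a substochastic matrix on the nodes of $W$, and let the measure $y$ be positive on all components.
Set $\omega_y(v)=y(v)/y(C)$ for $v$ in a component $C$, and $\omega_y(v)=1$ for survivors.
On the image of $\varphi$, define
\[
Q^y(c,c')=\sum_{u\in\varphi^{-1}(c)}\ \sum_{v\in\varphi^{-1}(c')}\omega_y(u)B(u,v).
\]
We abbreviate $Q=Q^x$ and $\omega=\omega_x$.
Suppose that $y$ satisfies the assumption of Lemma~\ref{lem:push}(iii), but is not necessarily positive.
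On each component, $y$ then is positive or identically zero; in the latter case we use the weights $\omega$.
Either way, $\omega_y\approx_{5N\eta}\omega$ and $\varphi(yB)=(\varphi y)Q^y$.
Moreover, $Q^y$ and $Q$ differ in at most $N$ rows, where entries and deficiencies are related by $\approx_{5N\eta}$.

Now let $U\supseteq A$ and $\beta\in(0,\alpha]$.
Let $B$ be $P_\beta$ with all rows outside $U$ set to zero.
Every cycle contains a link, so a node with positive deficiency is reachable from every node, both in $B$ and in each $Q^y$.
Thus, the Green functions $G$ of $B$ and $\hat G$ of $Q$ exist.

Fix a node $s$, let $e_s$ be the unit mass on $s$, and let $y=G(s,\cdot)$.
From $y=e_s+yB$ and $\beta\le\alpha$, we see that $y$ satisfies the assumption of Lemma~\ref{lem:push}(iii).
Hence, $\varphi y=e_{\varphi(s)}+(\varphi y)Q^y$, i.e.\ $\varphi y$ is a row of the Green function of $Q^y$.
Lemma~\ref{lem:perturb} gives $\varphi y\approx_{10N^2\eta}\hat G(\varphi(s),\cdot)$.
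Together with $y(v)=\omega_y(v)\cdot(\varphi y)(\varphi(v))$, we obtain
\begin{equation}\label{eq:green}
G(s,v)\approx_\xi\hat G(\varphi(s),\varphi(v))\,\omega(v)\qquad\text{for all } s,v .
\end{equation}

For a component $C$ with new root $c$ and a function $\hat f$, we have
\begin{equation}\label{eq:root}
x(C)\,(Q\hat f)(c)=\sum_{e}x(u_e)\,p_\beta(e)\,\hat f(\varphi(v_e)),\qquad x(C)=\sum_e\flow(e).
\end{equation}
Here, $e$ ranges over all edges out of nodes of $C$, leading from $u_e$ to $v_e$.
Marked edges have $\varphi(v_e)=c$.
In $W'$, a walk from $c$ passes through new branch nodes and then takes the retained edge $e$ with probability $\flow(e)/w_C$.

\emph{Claim (a).}
Let $U$ contain all nodes.
As $f\ge Pf\ge P_\beta f$, we have $f=Gh$ with $h=f-P_\beta f\ge0$.
Set $\hat h(c)=\sum_{v\in\varphi^{-1}(c)}\omega(v)h(v)$ and $\hat f=\hat G\hat h$.
Then $\hat f\ge Q\hat f$, and $\hat f\circ\varphi\approx_\xi f$ by \eqref{eq:green}.
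In particular, these functions are bounded uniformly in $\beta$.
Passing to a convergent subsequence, we obtain $\hat f$ with both properties for $\beta=0$.

Let $f'$ extend $\hat f$ such that $f'=P'f'$ on new branch nodes.
On survivors, $f'\ge P'f'$ is inherited from $Q$.
At a new root $c$, the marked edges cancel on both sides of $x(C)\hat f(c)\ge x(C)(Q\hat f)(c)$ by \eqref{eq:root}.
This leaves $f'(c)\ge(P'f')(c)$.
At a sink, there is nothing to show.

\emph{Claim (b).}
Let $U=\varphi^{-1}(U')$ and $\beta=\alpha$.
Let $\hat f$ be the restriction of $f'$ to the image of $\varphi$, and $\hat h=\hat f-Q\hat f$.
On survivors in $U$, we have $\hat h\ge g$ by assumption.
Outside $U$, we have $\hat h=\hat f\ge0$.
For a new root $c$, we apply the assumption at $c$ and at the new branch nodes below it.
Since tree edges are not damped, this gives
\[
w_C\,\hat f(c)\ge\sum_{e\text{ retained}}x(u_e)\,p_\alpha(e)\,\hat f(\varphi(v_e)).
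\]
For each marked edge $e$, we add the inequality $\flow(e)\hat f(c)\ge x(u_e)p_\alpha(e)\hat f(c)$.
By \eqref{eq:root}, this shows $\hat h(c)\ge0$.

Now set $f=G(\hat h\circ\varphi)$.
On $U$, we have $f-P_\alpha f=\hat h\circ\varphi\ge g$.
The weights $\omega$ sum to $1$ on each component and $\hat h\ge0$.
So \eqref{eq:green} yields $f\approx_\xi(\hat G\hat h)\circ\varphi=f'\circ\varphi$.

\emph{Claim (c).}
By Lemma~\ref{lem:push}(iii), we only merge nodes that reach each other.
This preserves reachability, and so does deleting loops or arranging outgoing edges in trees.
Every new branch node leads to the image of $\varphi$, so $R'$ is a BSCC.
Each component lies inside $R$ or is disjoint from it.
If $R$ contains none, the claim is trivial.

Otherwise, let $B=P$.
The measure $\pi_R$ satisfies the assumption of Lemma~\ref{lem:push}(iii), and $\varphi\pi_R$ is invariant for $Q^{\pi_R}$ on $\varphi(R)$.
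Let $\hat\pi$ be the invariant distribution of $Q$ on $\varphi(R)$.
As for \eqref{eq:green}, Lemma~\ref{lem:perturb} gives $\pi_R(v)\approx_\xi\hat\pi(\varphi(v))\,\omega(v)$.

If $R'$ is a sink, then $R$ is a single component and $\omega$ is proportional to $r$, as required.
If not, give each new root $c$ the mass $\hat\pi(c)w_C/x(C)$ and each survivor $v$ the mass $\hat\pi(v)$.
Give each new branch node the mass that flows into it.
Every edge inherited from $W$ then carries the same flow as under $\hat\pi$ and $Q$.
So this measure is invariant for $W'$ and thus a multiple of $\pi_{R'}$.
The claim follows from $\hat\pi(c)\,\omega(v)=\frac{\hat\pi(c)w_C}{x(C)}\,r(v)$ for $v\in C$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:history}}\label{app:history}

\begin{proof}
Let $n\le T$ be the number of pushes made so far by the call and its descendants.
Let $W_0$ be the graph at the start of the call and $W_i$ the graph after push $i$, with matrix $P^{(i)}$.
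We regard $g$ as a function on all nodes that ever exist, which is zero outside $A$.

Let $U_n$ consist of $A$ and all sinks of $W_n$.
For $i<n$, let $U_i$ be the set of nodes of $W_i$ that lie in $U_n$ or are destroyed by one of the pushes $i+1,\dots,n$.
By $(\ast)$ and Line~\ref{ln:A} of Algorithm~\ref{alg:spread}, $U_i$ contains all nodes created by push $i$ and all survivors from its set.
Moreover, $U_{i-1}$ is the preimage of $U_i$ under the map $\varphi$ of that push.

Let $f_n=G_Ag$ and $M=\max_vf_n(v)$.
Then $f_n\ge g+P^{(n)}_\alpha f_n$ on $U_n$.
Lemma~\ref{lem:transfer}(b) yields functions $f_{n-1},\dots,f_0$ with
\[
f_i\ge g+P^{(i)}_\alpha f_i\ \text{ on } U_i,\qquad f_{i-1}\approx_\xi f_i\circ\varphi,\qquad 0\le f_i\le e^{T\xi}M\le2M .
\]

Consider push $i$, with vectors $\sigma,\tilde\sigma,\sigma',x$.
Define $x'$ on $W_i$ as $x$ on survivors and as the total outgoing flow on new nodes.
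Under $x'$, every inherited edge has the same flow as before.
Marked edges only carry flow within a component, so
\[
\varphi\sigma'=\varphi\tilde\sigma+x'P^{(i)}-x' .
\]
All links with flow at least $\norm{\tilde\sigma}/\eta$ have been destroyed.
So the remaining links carry a total flow of at most $2mN/\eta$.
This is why the damping by $\alpha$ is harmless.
As $x'$ is supported on $U_i$ and $g$ vanishes on destroyed nodes,
\begin{align*}
\ip{\varphi\tilde\sigma}{f_i}-\ip{\varphi\sigma'}{f_i}
&=\ip{x'}{f_i-P^{(i)}_\alpha f_i}-\ip{x'}{(P^{(i)}-P^{(i)}_\alpha)f_i}\\
&\ge\ip{x}{g}-4mM\alpha N/\eta .
\end{align*}

Let $\rho_0$ be the input of the call, and $\rho_i$ the mass held by the call and its active descendants after push $i$.
Delivery only removes mass, so $\rho_i\le\varphi(\rho_{i-1}-\sigma+\sigma')$.
We have $\norm{\tilde\sigma-\sigma}\le2m\zeta$, $\norm{\rho_{i-1}}\le2m$, and $f_i\circ\varphi\le f_{i-1}+4M\xi$.
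Therefore,
\[
\ip{x}{g}\le\ip{\rho_{i-1}}{f_{i-1}}-\ip{\rho_i}{f_i}+4mM\,(2\xi+\zeta+\alpha N/\eta).
\]
The last factor is at most $32Z^{-6}$.
We sum over all $n\le Z^2$ pushes, which include the call's own.
This gives $\ip{F}{g}\le\ip{\rho_0}{f_0}+128mMZ^{-4}\le4mM$.\qed
\end{proof}

\end{document}
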